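# Approximating Nash Social Welfare with Bounded Complementarity Is Equivalent to Approximating One Agent's Knapsack

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study which classes of monotone valuations allow the (unweighted) Nash social welfare to be approximated. A class has complementarity at most $K\ge2$ if its members satisfy $v(S\cup T)\le K\max\{v(S),v(T)\}$. All subadditive valuations have $K=2$, and larger $K$ admits valuations with strong complements. For every such class, given in any form that supports value queries, we show that the best ratio of a randomized polynomial-time algorithm agrees, within a factor $K^{10}$, with the best ratio for maximizing a single valuation under a budget. For classes closed under disjoint sums and merging of items this gives a characterization: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a constant-factor approximation exists exactly when the complementarity is finite and the single-agent problem has one. We also show that Nash and utilitarian welfare are equivalent up to absolute constants for every subadditive class, and that with demand queries this equivalence fails for every $K>2$.

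## 1 INTRODUCTION

A set $B$ of $m$ indivisible items is to be divided among a set $A$ of $n$ agents, where agent $a$ has a valuation $v_a:2^B\to\mathbb R_{\ge0}$. An allocation is a family $\{B_a\}_{a\in A}$ of disjoint bundles. Its Nash social welfare (NSW) is $\left(\prod_a v_a(B_a)\right)^{1/n}$, and its utilitarian social welfare (USW) is $\sum_a v_a(B_a)$. A solution is $c$-approximate if its value is at least $OPT/c$.

NSW is a standard compromise between efficiency and fairness [6]. Constant-factor algorithms have been found one class at a time, for additive, submodular and subadditive valuations. All of these classes exclude complements, and Bebchuk [4] showed that for supermodular valuations every constant factor is NP-hard. The same paper records the belief that NSW is harder to approximate than USW, and notes that no formal reduction is known.

This leaves two general questions. How much complementarity can NSW tolerate? And which property of a class determines how well NSW can be approximated? We answer them in terms of two quantities, each of which concerns only one agent.

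## 2 PRELIMINARIES

All valuations are monotone and satisfy $v(\emptyset)=0$. For prices $p$ we write $p(S)=\sum_{j\in S}p_j$. A value query returns $v(S)$. A demand query, given nonnegative prices, returns a set maximizing $v(S)-p(S)$.

*Classes of valuation functions.*

1. A valuation is subadditive if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.
2. A valuation is supermodular if $v(S\cup T)+v(S\cap T)\ge v(S)+v(T)$ for all $S,T$.
3. The *complementarity* of a valuation is the least $K\ge2$ such that $v(S\cup T)\le K\max\{v(S),v(T)\}$ for all $S,T$. It is $\infty$ if there is no such $K$.

Subadditive valuations have complementarity $2$. For $d\ge1$, the supermodular valuation $|S|^d$ has complementarity at most $2^d$, although the grand bundle is worth $m^{d-1}$ times the sum of its items.

A *class* $\Gamma$ is a set of valuations together with a way of presenting them, by strings or by oracles. We assume that value queries can be answered in polynomial time, with rational answers. We also assume that renaming items, deleting items and adding worthless items keep a valuation in $\Gamma$ and take polynomial time, and that any one fixed member of $\Gamma$ can be simulated in polynomial time. We write $K(\Gamma)$ for the supremum of the complementarities in $\Gamma$.

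We call $\Gamma$ *closed* if two further operations keep valuations in $\Gamma$:

- summing valuations that are defined on disjoint sets of items, with the presentation of the sum computable in polynomial time;
- merging several items into one.

With value or demand queries, the additive, submodular, XOS, subadditive, supermodular and superadditive classes are all closed.

*Problems.* NSW($\Gamma$) and USW($\Gamma$) ask to maximize the respective welfare when all valuations are in $\Gamma$. KNAPSACK($\Gamma$) has a single valuation $v\in\Gamma$, nonnegative prices $p$ and a budget $b>0$, and asks to maximize $v(S)$ subject to $p(S)\le b$.

A *$c$-approximation* is a randomized polynomial-time algorithm that returns a $c$-approximate solution with probability at least $1/2$. Solutions can be evaluated, so repetition turns any inverse-polynomial success probability into an exponentially small failure probability. We therefore assume that all calls to a given algorithm succeed.

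## 3 PRIOR WORK

For additive valuations, Cole and Gkatzelis [8] gave the first constant factor. Barman, Krishnamurthy and Vaish [3] obtained $e^{1/e}$, which Viswanathan [25] recently improved. For submodular valuations, Li and Vondrák [18] gave the first constant factor, later reduced in [14, 5].

For subadditive valuations, value queries give a factor $O(n)$ [2]. Dobzinski, Li, Rubinstein and Vondrák [9] obtained a constant with demand queries, and theirs is the work closest to ours. It reduces subadditive NSW to solving a relaxation with demand queries and to rounding a configuration LP for USW. We follow its outline of matching, fractional solution, repeated rounding on random parts of the items, and rematching. The matching and rematching steps go back to [15, 14], and the basic rounding step is due to Feige [10]. Using a single-agent algorithm inside a configuration LP is standard for USW [13].

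For valuations with complements, [4] proves hardness. Pyne, Viswanathan, Yang and Zick [23] prove hardness for dichotomous preferences over complements, and give a guarantee with an additional additive error. The hierarchies of [12, 11] measure how many items interact, whereas our parameter measures how strongly they do. Their lowest levels with complements already have $K=\infty$.

Our parameter is an analogue of the modulus of a quasi-norm, and by the Aoki–Rolewicz theorem (see [17]) a small power of a quasi-norm is equivalent to a subadditive function. This suggests that finite $K$ should suffice when queries are unrestricted. We do not use that theorem, since queries to $v$ need not give access to demand queries for a power of $v$. Theorem 6.5(c) shows that this obstacle is real.

Garg, Kulkarni and Kulkarni [15] showed that the hard instances for submodular USW are also hard for NSW. We know of no earlier reduction from USW or KNAPSACK to NSW for general classes.

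Finally, Chen, Feng, Hu, Li and Zhang [7] prove a lower bound growing with $n$ for *weighted* NSW with XOS valuations and demand queries. KNAPSACK has a $(2+\epsilon)$-approximation in that setting [1], so our restriction to equal weights is necessary.

## 4 MAIN RESULT

Our main result reduces the approximability of NSW to properties of a single valuation.

**Theorem.** For every class of finite complementarity $K$, the best approximation ratios of NSW and of KNAPSACK agree within a factor $K^{10}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a closed class has a constant-factor approximation for NSW if and only if its complementarity is finite and its KNAPSACK problem has a constant-factor approximation.

The constant-factor theorem of [9] and the inapproximability of supermodular NSW are both special cases. We also obtain constant factors for supermodular classes with economies of scale. We have not optimized the exponent, and for additive or submodular valuations the specialized algorithms give far better constants.

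We then compare NSW with USW. For closed classes, USW reduces to NSW with no loss. For every subadditive class, the two are equivalent up to absolute constants. Once $K>2$, NSW can be harder by a polynomial factor.

## 5 REDUCTIONS

This section describes a reduction in each direction between NSW and KNAPSACK. Their correctness is proved in Section 7. We begin with two subroutines. The first is the multiplicative weights method for packing problems [22].

**Lemma 5.1.** Let $\emptyset\ne J\subseteq B$. Suppose that a procedure, given positive prices with $p(J)=1$, returns sets $T_a\subseteq J$ with $\sum_a p(T_a)\le 17/16$. Then $N=\lceil600\,n\ln(m+1)\rceil$ calls can be made so that, with $\mu_a$ the uniform distribution on the $N$ sets returned for agent $a$,
$$\sum_{a\in A}\Pr_{T\sim\mu_a}[j\in T]\le \frac98\qquad\text{for every } j\in J.\tag{5.1}$$

*Proof.* Start with weights $w_j=1$, and use prices proportional to the weights. If $c_j\le n$ of the sets in a call contain $j$, multiply $w_j$ by $1+c_j/(16n)$, which is at least $(17/16)^{c_j/n}$. Each call multiplies the total weight by at most $\exp(17/(256n))$. So if $C_j$ is the sum of $c_j$ over all calls, then
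$$\frac{C_j}{n}\ln\frac{17}{16}\le\ln m+\frac{17N}{256n}.$$
This gives $C_j/N\le0.028+1.096<9/8$. ∎

The second is Feige's rounding [10], in a form that does not need subadditivity.

**Lemma 5.2.** Given explicitly listed distributions satisfying (5.1), one can sample disjoint sets $S_a$ in expected polynomial time, with the following property. For each agent $a$ there are, on the same probability space, a set $T_a\sim\mu_a$ and an event $G_a$ with $\Pr[G_a\mid T_a]=5/12$, such that on $G_a$ we have $S_a\subseteq T_a$ and $v_a(S_a)\ge v_a(T_a\setminus S_a)$.

*Proof.* Consider the tree in which every vertex has exactly one incident edge of each color $a\in A$, and fix a vertex $o$. Independently, each edge of color $a$ draws a set from $\mu_a$ and is *active* with probability $5/6$.

For an item $j$, consider the forest of active edges whose set contains $j$. By (5.1), exploring a component is dominated by a branching process with mean at most $15/16$. Components are therefore finite, and the one containing $o$ has expected size at most $16$. Choose a uniformly random root in each component and orient its edges away from the root.

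Let $T_a$ be the set on the edge of color $a$ at $o$. Let $S_a$ consist of the items for which this edge is oriented towards $o$. For each item at most one edge enters $o$, so the sets $S_a$ are disjoint. Computing them requires exploring only the components that contain $o$.

Some color-preserving automorphism of the tree swaps the endpoints of this edge. Hence, given $T_a$ and given that the edge is active, the pair $(S_a,T_a\setminus S_a)$ has the same distribution as its reverse. Let $G_a$ be the event that the edge is active and $S_a$ is the more valuable part, with ties broken by a fair coin. ∎

**Reduction A (from NSW to KNAPSACK).** Given an NSW instance and a $\beta$-approximation for KNAPSACK, proceed as follows.

- **Reserve one item per agent**: Compute an injection $\tau:A\to B$ maximizing $\prod_a v_a(\{\tau(a)\})$. If no injection has a positive product, return any allocation. Put $H=\tau(A)$ and $J=B\setminus H$.
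- **Give the agents equal budgets**: Apply Lemma 5.1 to $J$. In each call, obtain $T_a$ by running the KNAPSACK algorithm on $v_a$, restricted to $J$, with budget $1/n$. If $J=\emptyset$, take all $T_a=\emptyset$.
- **Split the items**: Independently give each item of $J$ the label $r\in\{1,2,\dots\}$ with probability $2^{-r}$. Let $R_r$ be the set of items with label $r$.
- **Round once per label**: For each $r$, run Lemma 5.2 independently to get sets $S_a^r$. Put $S_a=\bigcup_r(S_a^r\cap R_r)$. Only the runs with $R_r\neq\emptyset$ need to be carried out.
- **Rematch**: Compute a bijection $\sigma:A\to H$ maximizing $\prod_a v_a(S_a\cup\{\sigma(a)\})$, and return these bundles.

**Reduction B (from KNAPSACK to NSW).** Given a valuation $v$ on $m\ge2$ items, prices $p$, a budget scaled to $1$, and an algorithm for NSW, proceed as follows.

- **Prepare the items**: Delete all items of price above $1$. Let $j^*$ be the most valuable remaining item. If no remaining item has positive value, return $\emptyset$.
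- **Round the prices**: Put $L=\lceil\log_2m\rceil$. Round each price up to the nearest of $1,2^{-1},\dots,2^{-L}$. Let $E_s$ be the set of items other than $j^*$ with rounded price $2^{-s}$.
- **Guess the spending**: Run the remaining steps for every vector $(g_0,\dots,g_L)$ of positive integers with sum at most $4(L+1)$. There are at most $2^{4(L+1)}=O(m^4)$ such vectors.
- **Build a market**: Create $n=m(L+1)$ agents, each with one private item. For each $s$, create a pool $Q_s$ of $2mg_s2^s$ items.
- **Define the valuations**: Each agent has a renamed copy of $v$. For her, $j^*$ is her private item, and each $E_s$ is mapped into $Q_s$ by an independent, uniformly random injection.
- **Extract a solution**: Run the NSW algorithm and translate each bundle back into a set of original items. Cut these sets into affordable parts by Lemma 7.2(b). Return the most valuable part found over all guesses.

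Each market has $O(m^2\log m)$ items.

**Example 5.3.** Suppose that the budget allows exactly $k$ items. In essence, Reduction B then places $n$ randomly relabeled copies of $v$ in one pool of $\Theta(nk)$ items. The copies of an optimal set are scattered independently, so every agent can keep about half of hers. On the other hand, the average agent receives only $O(k)$ items. Competition among the agents thus enforces the budget.

## 6 MAIN THEOREM

**Theorem 6.1.** Let $\Gamma$ be a class with $K=K(\Gamma)<\infty$.

(a) A $\beta$-approximation for KNAPSACK($\Gamma$) yields a $\beta K^{10}$-approximation for NSW($\Gamma$).

(b) A $\nu$-approximation for NSW($\Gamma$) yields a $\nu K^{10}$-approximation for KNAPSACK($\Gamma$).

**Theorem 6.2.** There are absolute constants $\delta>0$ and $D\ge2$ with the following property. If $\Gamma$ is closed and $2\le K<K(\Gamma)$, then it is NP-hard to approximate NSW($\Gamma$) within any factor below $K^\delta/D$.

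**Corollary 6.3.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\Gamma$ be closed. Let $\nu$ and $\beta$ be the infima of the constant ratios achievable for NSW($\Gamma$) and KNAPSACK($\Gamma$), and let $K=K(\Gamma)$. Then $\nu$ is finite if and only if $\beta$ and $K$ are both finite, and in that case
$$\frac1D(\beta K)^{\delta/(\delta+11)}\le\nu\le\beta K^{10}.$$

*Proof.* Theorem 6.2 gives $K^\delta\le D\nu$, so a finite $\nu$ forces a finite $K$. For finite $K$, Theorem 6.1 gives $\nu\le\beta K^{10}$ and $\beta K\le\nu K^{11}\le(D\nu)^{1+11/\delta}$. ∎

Closure under sums cannot be dropped. Single-minded valuations have $K=\infty$, yet NSW for them only requires checking that the desired sets are disjoint.

**Corollary 6.4.**

(a) For valuations of complementarity at most $K$, NSW can be approximated within $K^{10}$ with polynomial communication. For fixed $n$, any factor below $K^{1-1/n}$ requires communication exponential in $m$.

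(b) Fix an integer $d\ge1$. Suppose that each agent partitions the items into her own categories $C$ and has the supermodular valuation $\sum_C w_C|S\cap C|^d$, with given weights $w_C\ge0$. Then NSW has a $(1+\epsilon)2^{10d}$-approximation for every $\epsilon>0$.

*Proof.* (a) Each agent can solve her own KNAPSACK instances exactly, so Theorem 6.1(a) applies with $\beta=1$. For the lower bound, Nisan [19] shows that with monotone $0/1$ valuations, exponential communication is needed to distinguish utilitarian welfare $n$ from utilitarian welfare at most $1$. Replace the value $1$ by $K$, and the value $0$ on nonempty sets by $1$. The complementarity is then at most $K$, and the optimal NSW is either $K$ or at most $K^{1/n}$.

(b) The inequality $(x+y)^d\le2^{d-1}(x^d+y^d)$ gives complementarity at most $2^d$. Within a category it is best to buy the cheapest items. So KNAPSACK is a multiple-choice knapsack problem, which has a fully polynomial approximation scheme. ∎

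**Theorem 6.5.**

(a) If $\Gamma$ is closed, a $\nu$-approximation for NSW($\Gamma$) yields a $\nu$-approximation for USW($\Gamma$).

(b) If $\Gamma$ is any class of subadditive valuations, a $\beta$-approximation for KNAPSACK yields a $5\beta$-approximation for USW, and an $\alpha$-approximation for USW yields a $512\alpha$-approximation for KNAPSACK. By Theorem 6.1, the best ratios for NSW, USW and KNAPSACK therefore agree up to absolute constants.

(c) Let $\Gamma$ be one of the following classes:

- the supermodular valuations of complementarity at most $K=16$, with value queries;
- all valuations of complementarity at most $K$, for a fixed $K>2$, with value and demand queries.

Then USW($\Gamma$) has a $3K$-approximation. However, there is a constant $c>0$, depending on $K$, such that no algorithm with polynomially many queries approximates NSW($\Gamma$) within $m^c$.

## 7 PROOF OF MAIN THEOREM

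**Notation 7.1.** For a valuation $v$ of complementarity at most $K$, the *level* of a set $S$ is $f(S)=\log_Kv(S)$, where $\log_K0=-\infty$. Thus $f(S\cup T)\le\max\{f(S),f(T)\}+1$. We write $f(j)$ for $f(\{j\})$.

**Lemma 7.2.**

(a) If $S$ is covered by $y\ge1$ sets, then one of them has level at least $f(S)-\lceil\log_2y\rceil$.

(b) For prices $p$ and $b>0$, any set $S$ can be split in polynomial time into at most $2p(S)/b+1$ parts, each of which is a single item or has price at most $b$.

*Proof.* For (a), repeatedly merge the sets in pairs. For (b), lay out the items as consecutive intervals of lengths $p_j$, and cut at the positive multiples of $b$. An item with a cut in its interior forms its own part. The other items are grouped by the segment that contains them. ∎

By (a), a set of positive value contains an item of positive value. This justifies the early exits in both reductions.

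**Lemma 7.3.** Let $\lambda$ be a real number with $f(j)\le\lambda$ for all $j\in T$. Let $R$ contain each item independently with probability $2^{-r}$, for an integer $r\ge1$. Then
$$\mathbb E\max\{f(T\cap R),\lambda\}\ge\max\{f(T),\lambda\}-2r-1.53.$$

*Proof.* We may assume $f(T)>\lambda$. Fix an integer $h\ge0$ and put $\theta=f(T)-r-h-1$. We claim that
$$\Pr[\max\{f(T\cap R),\lambda\}<\theta-r]\le e^{-2^h}.$$
This is trivial if $\lambda\ge\theta$, so suppose $\lambda<\theta$.

Repeatedly remove from $T$ an inclusion-minimal subset of level at least $\theta$, and let $q$ be the number of pieces removed. Each piece is the union of one item and a set of level below $\theta$, and the remainder has level below $\theta$. So $T$ is covered by $2q+1$ sets of level below $\theta$. Lemma 7.2(a) gives $\lceil\log_2(2q+1)\rceil>r+h+1$, and hence $q\ge2^{r+h}$.

If a piece $P$ is colored at random with $2^r$ colors, some color class has level at least $\theta-r$. By symmetry, $f(P\cap R)\ge\theta-r$ with probability at least $2^{-r}$. The pieces are disjoint, so they all fail with probability at most $(1-2^{-r})^{2^{r+h}}\le e^{-2^h}$. This proves the claim.

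The expected loss is therefore at most $2r+1+\sum_{h\ge0}e^{-2^h}<2r+1.53$. ∎

**Notation 7.4.** In Reduction A, let $\{O_a\}$ be an optimal allocation, which we may assume has positive NSW. If $O_a\cap H\ne\emptyset$, let $\pi(a)$ be agent $a$'s most valuable item in $O_a\cap H$. Put
$$\lambda_a=\max_{j\in J}f_a(j),\qquad x_a=\max\{\lambda_a,f_a(\pi(a))\},$$
where undefined terms are $-\infty$. Each $x_a$ is finite, because $O_a$ contains an item of positive value.

**Lemma 7.5.** The sets $T_a$ returned in any one call satisfy
$$\sum_a\max\{f_a(T_a),x_a\}\ge\sum_af_a(O_a)-n(\log_K\beta+2.5).$$

*Proof.* Let $p$ be the prices of the call. Split $O_a\cap H$ into single items, and split $O_a\cap J$ by Lemma 7.2(b) with $b=1/n$. Let $y_a$ be the total number of parts. Since $|H|=n$ and $p(J)\le1$, we have $\sum_ay_a\le n+2n+n=4n$.

A single item of $O_a$ has level at most $x_a$. Any other part is affordable, so its level is at most $f_a(T_a)+\log_K\beta$. By Lemma 7.2(a) and the inequality $\lceil\log_2y\rceil\le(y+1)/2$ for positive integers $y$,
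$$f_a(O_a)\le\max\{f_a(T_a),x_a\}+\log_K\beta+\frac{y_a+1}2.$$
Summing over the agents gives the lemma. ∎

**Lemma 7.6.** For each agent $a$,
$$\mathbb E\max\{f_a(S_a),x_a\}\ge\mathbb E_{T\sim\mu_a}\max\{f_a(T),x_a\}-7.33.$$

*Proof.* Imagine that all runs of Lemma 5.2 are carried out. Let $r$ be the first run in which $G_a$ occurs, and let $T$ be the set $T_a$ of that run. Since $\Pr[G_a\mid T_a]=5/12$ whatever $T_a$ is, we have $T\sim\mu_a$ and $\mathbb E\,r=12/5$. The set $S_a^r$ is the better of two parts of $T$, so $f_a(S_a^r)\ge f_a(T)-1$.

The labels are independent of the runs. Condition on the runs, and apply Lemma 7.3 to $S_a^r$ with $R=R_r$ and $\lambda=x_a$. As $S_a\supseteq S_a^r\cap R_r$, the total expected loss is at most $1+24/5+1.53=7.33$. ∎

The next lemma is the rematching argument of [14, 9], written in terms of levels.

**Lemma 7.7.** The returned allocation satisfies
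$$\sum_af_a(S_a\cup\{\sigma(a)\})\ge\sum_a\max\{f_a(S_a),x_a\}.$$

*Proof.* It suffices to find a partial matching of agents to $H$ that achieves the bound. Let $P$ be the set of agents for which $f_a(\pi(a))=\max\{f_a(S_a),x_a\}$. Consider the bipartite multigraph formed by the perfect matching $\tau$ and the matching $\pi$ restricted to $P$. Each component is either a cycle, all of whose agents are in $P$, or a path with exactly one agent $a_0\notin P$.

On cycles, use $\pi$. On a path where $a_0$ attains her maximum at $f_{a_0}(S_{a_0})$, also use $\pi$. Every agent of these components gets at least her term on the right-hand side.

On any other path, the term of $a_0$ is $\lambda_{a_0}$, and we use $\tau$. One could replace $\tau$ on this path by $\pi$, giving $a_0$ her best item of $J$. By the optimality of $\tau$, the levels $f_a(\tau(a))$ on the path sum to at least $\lambda_{a_0}+\sum_{a\ne a_0}f_a(\pi(a))$. This is the path's contribution to the right-hand side. ∎

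*Proof of Theorem 6.1(a).* Let $X=\log_K(OPT/NSW)\ge0$, where $NSW$ is the value of the returned allocation. Averaging Lemma 7.5 over the calls and applying Lemmas 7.6 and 7.7 gives
$$\mathbb E X\le\log_K\beta+9.83.$$

Moreover, $X\le\lceil\log_2m\rceil$ always holds. Indeed, the output is at least as good as $\tau$, and each $O_a$ contains an item of level at least $f_a(O_a)-\lceil\log_2m\rceil$.

So either $X\le\log_K\beta+10$ always, or $\log_K\beta+10<\lceil\log_2m\rceil$. In the second case, Markov's inequality gives $X\le\log_K\beta+10$ with probability at least $0.17/\lceil\log_2m\rceil$. Repeat the reduction, abandon runs that greatly exceed the expected running time, and return the best allocation. ∎

We now turn to Reduction B.

**Lemma 7.8.** Let $O$ be an optimal KNAPSACK solution. For some guess, with probability at least $1/4$, the market has an allocation of NSW at least $v(O)K^{-4.75}$.

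*Proof.* Put $k_s=|O\cap E_s|$. A rounded price is at most $2p_j+1/m$, so $\sum_sk_s2^{-s}\le3$. Hence $g_s=\lfloor(L+1)k_s2^{-s}\rfloor+1$ is one of the guesses, and for this guess $|Q_s|\ge2nk_s$.

Give each agent her private item, together with those items in her image of $O$ that lie in no other agent's image of $O$. Fix one agent and condition on the injections of the others, whose images of $O$ occupy at most $(n-1)k_s$ items of $Q_s$. Expose her images of the items of $O$ one at a time. Given the past, an item of $O\cap E_s$ lands on an occupied item with probability at most
$$\frac{(n-1)k_s}{|Q_s|-k_s}\le\frac12.$$
Her bundle, translated back, can therefore be coupled to contain $(O\cap R)\cup\{j^*\}$, where $R$ contains each item independently with probability $1/2$.

Define her shortfall as the positive part of $f(O)$ minus the level of her bundle. Note that $f(j^*)\le f(O)$. By Lemma 7.3 with $r=1$ and $\lambda=f(j^*)$, her expected shortfall is at most $3.53$. By Markov's inequality, the average shortfall over the agents is at most $4.75$ with probability at least $1/4$. ∎

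*Proof of Theorem 6.1(b).* Assume the event of Lemma 7.8, and let $S_a$ be the translated bundles returned by the NSW algorithm. Then
$$\frac1n\sum_af(S_a)\ge f(O)-4.75-\log_K\nu.$$
Each item of $Q_s$ translates to an item of price at most $2^{-s}$, and each private item to one of price at most $1$. Thus
$$\sum_ap(S_a)\le n+2m\sum_sg_s\le9n.$$

Lemma 7.2(b) cuts $S_a$ into $y_a$ parts with $\sum_ay_a\le19n$. All of them are affordable, since every single item is. By Lemma 7.2(a) and the concavity of the logarithm, some part has level at least
$$\frac1n\sum_a\bigl(f(S_a)-1-\log_2y_a\bigr)\ge f(O)-\log_K\nu-5.75-\log_219\ge f(O)-\log_K\nu-10.\qquad∎$$

*Proof of Theorem 6.2.* We use Petrank's theorem [21]. There are constants $\delta>0$ and $D$ for which the following is NP-hard. Given triples in $X\times Y\times Z$, where $|X|=|Y|=|Z|=n$ and each element lies in at most $D$ triples, distinguish the case in which a perfect matching exists from the case in which every matching has at most $(1-\delta)n$ triples.

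Choose $v\in\Gamma$ and sets $S,T$ with $W=v(S\cup T)>K\max\{v(S),v(T)\}$. By monotonicity we may take $S$ and $T$ disjoint. Merge each of them into one item and delete all other items. This gives a two-item valuation $w\in\Gamma$ in which the pair is worth $W$ and each item alone is worth less than $W/K$.

Take $X$ as the agents and $Y\cup Z$ as the items. The valuation of agent $x$ is the sum, over her triples $(x,y,z)$, of a copy of $w$ on $\{y,z\}$. It arises from a disjoint sum by merging items, so it is in $\Gamma$. Up to renaming and worthless items, only finitely many valuations occur.

A perfect matching gives NSW at least $W$. In the other case, in every allocation at least $\delta n$ agents hold no complete pair of one of their triples. These agents have value at most $DW/K$, and all agents have value at most $DW$. The NSW is then at most $DWK^{-\delta}$. ∎

## 8 COMPARISON WITH UTILITARIAN WELFARE

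*Proof of Theorem 6.5(a).* Identify $A$ with $\mathbb Z_n$, and take disjoint copies $B^1,\dots,B^n$ of the items. Give agent $a$ the valuation $\sum_tv_{a+t}(S\cap B^t)$, so that she plays each of the original roles once.

Using an optimal USW allocation in every copy gives each agent exactly the optimal utilitarian welfare $U$. A $\nu$-approximate NSW allocation therefore has geometric mean at least $U/\nu$, and hence total value at least $nU/\nu$. This total is the sum of the utilitarian welfares induced in the $n$ copies, so one copy has welfare at least $U/\nu$. ∎

*Proof of Theorem 6.5(b).* Suppose first that USW has an $\alpha$-approximation, and use it in Reduction B in place of the NSW algorithm. In the event of Lemma 7.8, with $K=2$, the optimal utilitarian welfare is at least $n\,v(O)2^{-4.75}$. The returned bundles are cut into at most $19n$ affordable parts. By subadditivity, one part has value at least $v(O)/(19\cdot2^{4.75}\alpha)\ge v(O)/(512\alpha)$.

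Conversely, suppose that KNAPSACK has a $\beta$-approximation. We may assume $\beta\le n$, since giving all items to the best agent is an $n$-approximation for USW. Given prices with $p(B)=1$, run the KNAPSACK algorithm for every agent and every budget up to $17/16$ that is a multiple of $1/(16n)$, taking the empty set for budget $0$. By dynamic programming, choose one budget per agent, with sum at most $17/16$, so as to maximize the total value of the corresponding sets.

Rounding up the prices of the optimal bundles gives one feasible choice, so the total value is at least $OPT/\beta$. Apply Lemma 5.1 to this procedure, and then Lemma 5.2. On $G_a$ we have $v_a(S_a)\ge v_a(T_a)/2$, so the expected welfare is at least $5\,OPT/(24\beta)$. Welfare never exceeds $OPT$, so it is at least $OPT/(5\beta)$ with probability at least $1/(120\beta)$. ∎

*Proof of Theorem 6.5(c).* For supermodular valuations, a demand query can be answered in polynomial time from value queries, by submodular minimization [16]. With demand queries one can solve the configuration LP [20]. That is, one can find distributions $\mu_a$ of polynomial support that use each item with total probability at most $1$ and have total expected value at least $OPT$. Lemma 5.2 then gives expected welfare at least $5\,OPT/(12K)$, and repetition gives a $3K$-approximation.

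For NSW, Reduction B makes polynomially many calls on markets of polynomial size, and each query to an agent is answered by one query to $v$. It therefore suffices to prove a lower bound of $m^{\Omega(1)}$ for KNAPSACK. We use the hidden-set method, as in [24]. Only queries are counted, so we allow real values.

Let $m$ be large, and put $\rho=m^{-1/2}$ and $t=m^{1/4}$. The budget allows $k=\lfloor\sqrt m/2\rfloor$ items. Let $R$ contain each item independently with probability $\rho$, so that $|R|\ge k$ with probability $1-o(1)$. For a fixed set $S$ we have $\mathbb E\,e^{|S\cap R|}\le e^{(e-1)\rho|S|}$. Hence, with probability at least $1-e^{-t}$,
$$|S\cap R|\le2\rho|S|+t.\tag{8.1}$$

For each class we define a valuation $v_R$ and a valuation $v_0$ that does not depend on $R$. We show that every query has the same answer under both, provided that at most $m$ sets determined by the query satisfy (8.1). Fix the algorithm's random bits and run it on $v_0$, counting its output as one more value query. A union bound then shows that, with probability $1-o(1)$, it behaves identically on $v_R$ and returns a set $S$ with $v_R(S)=v_0(S)$.

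*The supermodular class.* Write $z^+=\max\{z,0\}$ and put
$$v_0(S)=2\rho|S|^2+t|S|,\qquad z(S)=|S\cap R|-2\rho|S|-t,\qquad v_R(S)=v_0(S)+(z(S)^+)^2.$$
Adding an item changes $z$ by $1-2\rho$ or by $-2\rho$. The second derivative of $(z^+)^2$ lies in $[0,2]$, so every mixed second difference of the last term is at least $-4\rho$. Every mixed second difference of $v_0$ equals $4\rho$. Thus $v_R$ is supermodular, and it is monotone because its singleton values are nonnegative.

Let $u(S)=v_0(S)+|S\cap R|^2$. From $|S\cap R|\le z(S)^++2\rho|S|+\min\{t,|S|\}$ we get $|S\cap R|^2\le3v_R(S)$, and so $v_R\le u\le4v_R$. Since $u$ has complementarity at most $4$, the valuation $v_R$ has complementarity at most $16$.

Under (8.1) we have $v_R(S)=v_0(S)$. The algorithm therefore obtains value at most $2\rho k^2+tk=O(m^{3/4})$, whereas $k$ items of $R$ are worth $\Omega(m)$.

*Any $K>2$.* Put $q=\log_2K>1$ and $\gamma=16\rho^{1-1/q}$, and define
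$$v_0(S)=\max\{\min\{|S|,2t\},\ \gamma|S|\}^q,\qquad v_R(S)=\max\{v_0(S),\ |S\cap R|^q\}.$$
Both are $q$-th powers of subadditive functions, so their complementarity is at most $K$. As $\gamma\ge4\rho$, condition (8.1) implies $v_R(S)=v_0(S)$. This handles value queries.

Now consider a demand query with prices $p$. Let $P_r$ consist of the $r$ cheapest items, and assume (8.1) for $P_1,\dots,P_m$. Suppose that a set $S$ demanded under $v_R$ has $v_R(S)>v_0(S)$. Then $s=|S\cap R|>2t$ and $p(S)\le v_R(S)=s^q$.

Put $r=\lfloor s/(8\rho)\rfloor$. We have $r\ge s/(16\rho)$, and $r\le m$ because $s\le|R|\le2\rho m+t$. By (8.1), $P_r$ contains at most $s/4+t<3s/4$ items of $R$. So $S$ has more than $s/4$ items outside $P_r$, each at least as expensive as every item of $P_r$. Consequently,
$$p(P_r)\le\frac{4r}s\,p(S)\le\frac{s^q}{2\rho},\qquad v_R(P_r)\ge(\gamma r)^q\ge\frac{s^q}\rho.$$
The utility of $P_r$ is then at least $s^q/(2\rho)>s^q$, which contradicts that $S$ is demanded.

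Since $v_R\ge v_0$, the two valuations therefore have the same demanded sets. They give the same answer when ties are broken in a fixed order. The algorithm obtains value at most $\max\{2t,\gamma k\}^q$, whereas the optimum is at least $k^q$. The ratio is $m^{\Omega(1)}$. ∎

## REFERENCES

[1] A. Badanidiyuru, S. Dobzinski, S. Oren. Optimization with demand oracles. EC 2012.

[2] S. Barman, U. Bhaskar, A. Krishna, R. G. Sundaram. Tight approximation algorithms for $p$-mean welfare under subadditive valuations. ESA 2020.

[3] S. Barman, S. K. Krishnamurthy, R. Vaish. Finding fair and efficient allocations. EC 2018.

[4] A. Bebchuk. NP-hardness of approximating Nash social welfare with supermodular valuations. arXiv:2510.26055, 2025.

[5] X. Bei, Y. Feng, Y. Hu, S. Li, R. Zhang. Nash social welfare with submodular valuations: approximation algorithms and integrality gaps. Preprint, 2025.

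[6] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, J. Wang. The unreasonable fairness of maximum Nash welfare. ACM Trans. Econ. Comput., 2019.

[7] Y. Chen, Y. Feng, W. Hu, S. Li, R. Zhang. Santa Claus and weighted Nash social welfare with subadditive valuations. arXiv:2611.05229, 2026.

[8] R. Cole, V. Gkatzelis. Approximating the Nash social welfare with indivisible items. STOC 2015.

[9] S. Dobzinski, W. Li, A. Rubinstein, J. Vondrák. A constant-factor approximation for Nash social welfare with subadditive valuations. STOC 2024.

[10] U. Feige. On maximizing welfare when utility functions are subadditive. SIAM J. Comput., 2009.

[11] U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier, V. Syrgkanis. A unifying hierarchy of valuations with complements and substitutes. AAAI 2015.

[12] U. Feige, R. Izsak. Welfare maximization and the supermodular degree. ITCS 2013.

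[13] L. Fleischer, M. X. Goemans, V. S. Mirrokni, M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. Math. Oper. Res., 2011.

[14] J. Garg, E. Husić, W. Li, L. A. Végh, J. Vondrák. Approximating Nash social welfare by matching and local search. STOC 2023.

[15] J. Garg, P. Kulkarni, R. Kulkarni. Approximating Nash social welfare under submodular valuations through (un)matchings. SODA 2020.

[16] M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. Combinatorica, 1981.

[17] N. J. Kalton, N. T. Peck, J. W. Roberts. An F-space Sampler. Cambridge University Press, 1984.

[18] W. Li, J. Vondrák. A constant-factor approximation algorithm for Nash social welfare with submodular valuations. FOCS 2021.

[19] N. Nisan. The communication complexity of approximate set packing and covering. ICALP 2002.

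[20] N. Nisan, I. Segal. The communication requirements of efficient allocations and supporting prices. J. Econ. Theory, 2006.

[21] E. Petrank. The hardness of approximation: gap location. Computational Complexity, 1994.

[22] S. A. Plotkin, D. B. Shmoys, É. Tardos. Fast approximation algorithms for fractional packing and covering problems. Math. Oper. Res., 1995.

[23] S. Pyne, V. Viswanathan, W. Yang, Y. Zick. Fair allocation with dichotomous preferences over item complements. arXiv:2610.15801, 2026.

[24] Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput., 2011.

[25] V. Viswanathan. A better-than-$e^{1/e}$ approximation algorithm for Nash social welfare under additive valuations. arXiv:2607.13340, 2026.
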